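\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hth}{\hat{\theta}}

\title{Limits of Root-$n$ Estimation from the Trajectory\\ of Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flamand and Brunel proved a functional central limit theorem for stochastic gradient descent with step-sizes $\delta/n$, for objectives whose Hessian is merely continuous near the minimizer. Their $\delta$ depends on the unknown curvature, and they point to larger steps with averaging as a remedy. We show that, under their assumptions, no non-increasing step-sizes and no processing of the trajectory give $\sqrt n$-consistency without knowledge of the curvature. More precisely, for generic objectives, a function of the trajectory can be $\sqrt n$-consistent only if the last iterate already is. For step-sizes $n^{-\alpha}$ and a $\beta$-H\"older gradient, we find the minimax rate of estimation from the trajectory in every dimension. It equals $n^{-1/2}$ if and only if $\alpha\beta\geq 1$. Finally, we give a non-monotone schedule with no tuning parameter, along which least squares is efficient without any H\"older condition.
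\end{abstract}

\section{Introduction}

\subsection{Framework}

We ask how much the trajectory of a stochastic gradient algorithm reveals about the minimizer $\theta^*$ of an objective $\Phi(\theta)=\E[\phi(X,\theta)]$, $\theta\in\R^d$, where $\phi$ is convex in $\theta$. Let $g(x,\theta)$ be a measurable subgradient of $\phi(x,\cdot)$, let $G(\theta)=\E[g(X,\theta)]$, and let $X_1,X_2,\ldots$ be independent copies of $X$, with natural filtration $(\F_n)$. From a fixed $\theta_0$ and with deterministic step-sizes $t_n>0$, stochastic gradient descent (SGD) computes
\begin{equation}\label{eq:sgd}
G_n=g(X_n,\theta_{n-1}),\qquad \theta_n=\theta_{n-1}-t_nG_n .
\end{equation}
An \emph{estimator} is a sequence $(\hth_n)$ in which $\hth_n$ is a measurable function of $G_1,\ldots,G_n$, or equivalently of $\theta_0,\ldots,\theta_n$. The last iterate, weighted averages, and bias corrections computed from the same run are examples. An estimator is \emph{$\sqrt n$-consistent} if $\sqrt n(\hth_n-\theta^*)$ is tight.

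Write $H=\nabla^2\Phi(\theta^*)$, $\lambda_1$ for its smallest eigenvalue, and $\Gamma$ for the covariance of $g(X,\theta^*)$. The benchmark is the asymptotic covariance $\Delta=H^{-1}\Gamma H^{-1}$ of the empirical risk minimizer. An estimator is \emph{efficient} if $\sqrt n(\hth_n-\theta^*)$ converges in distribution to $\mathcal N(0,\Delta)$.

Flamand and Brunel \cite{FB} obtain a diffusion limit for \eqref{eq:sgd} when $t_n=\delta/n$ and $\delta>1/\lambda_1$. As in the theory of convex $M$-estimation \cite{Haberman}, they impose no modulus of continuity on $\nabla^2\Phi$. They conclude by naming two drawbacks: $\delta$ depends on $\lambda_1$, and the limiting variance exceeds $\Delta$. They propose to study larger step-sizes with Polyak--Ruppert averaging next. We determine to what extent the two drawbacks can be removed under their assumptions.

\subsection{Contributions}

Our lower bounds rest on one principle. If the Hessian is only known to be continuous, then only the gradients evaluated within $O(n^{-1/2})$ of $\theta^*$ are informative at the parametric scale. Theorem~\ref{thm:occupation} proves this for every algorithm that evaluates one gradient per observation. If a fraction $\rho$ of the evaluations is that close, the asymptotic covariance is generically at least $\Delta/\rho$.

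For SGD with non-increasing step-sizes, Theorem~\ref{thm:monotone} shows that $\rho$ is $0$ or $1$ and says which. It follows that the first drawback cannot be removed by any such step-sizes and any estimator (Corollary~\ref{cor:impossible}). With the step-sizes of Polyak and Ruppert, every estimator fails to be $\sqrt n$-consistent already for the median of a positive continuous density (Corollary~\ref{cor:median}). Theorem~\ref{thm:rate} quantifies the loss by matching upper and lower bounds over all H\"older classes. Theorem~\ref{thm:restart} shows that monotonicity is essential: a non-monotone schedule followed by linear regression removes both drawbacks.

\subsection{Related work}

Central limit theorems for the last iterate, and the threshold $\delta>1/(2\lambda_1)$ for step-sizes $\delta/n$, are classical \cite{Chung,Fabian}. Polyak and Juditsky \cite{PJ} prove that averaging is efficient under conditions that include $G(\theta)=H(\theta-\theta^*)+O(\|\theta-\theta^*\|^\beta)$ for some $\beta\in(1,2]$ and $\sum_n t_n^{\beta/2}n^{-1/2}<\infty$. For $t_n\asymp n^{-\alpha}$ the latter reads $\alpha\beta>1$.

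The closest negative results concern the average itself. The preprint \cite{Li}, which we cite from memory, gives an example where a version of Polyak--Ruppert averaging misses the parametric rate for lack of higher-order smoothness. For smooth objectives, \cite{BNS} shows that the nonlinear bias of the average limits the accuracy of its Gaussian approximation. Such results leave open whether the bias can be corrected. Ours show that when $\alpha\beta<1$ the trajectory does not contain the information needed to do so. Lower bounds over all functions of the trajectory are proved in \cite{NH,BNS} for a different target, the matrix $\Delta$, by comparing quadratic objectives. For $\theta^*$, the local minimax bound of \cite{DR} gives $\Delta$ and does not depend on where gradients are evaluated. ROOT-SGD \cite{ROOT} evaluates two gradients per observation and is outside our framework.

Theorem~\ref{thm:rate} is related to passive stochastic approximation \cite{Tsybakov}, where the root of a regression function is estimated from an i.i.d.\ design at a nonparametric rate. We borrow bump perturbations and local polynomials from nonparametric regression \cite{Stone}. Here the design is a Markov chain that depends on the unknown function and contracts around its root.

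On the positive side, efficiency can be reached with data-dependent step-sizes \cite{LR}. Least squares after a Robbins--Monro experiment is due to Frees and Ruppert \cite{FR}, regression on the trajectory is used in \cite{NH} to estimate $H$, and warm restarts were popularized in \cite{LH}. What is new in Theorem~\ref{thm:restart} is one deterministic schedule that works for every curvature and every modulus of continuity of the Hessian.

\section{Main results}

We begin with the hypotheses of \cite{FB}. Throughout, $B(x,r)$ is a closed ball and $C$ is a constant that may change from line to line.

\begin{assumption}\label{as:Phi}
The minimizer $\theta^*$ is unique, $\Phi$ is of class $\mathcal C^2$ near $\theta^*$, and $H$ is positive definite. For some $L$, $\|G(\theta)\|\leq L\|\theta-\theta^*\|$ on $\R^d$.
\end{assumption}

\begin{assumption}\label{as:noise}
For some $\sigma,\eta>0$, $\E\|g(X,\theta)-G(\theta)\|^2\leq\sigma^2$ on $\R^d$, and $\E[\sup_{\theta\in B(\theta^*,\eta)}\|g(X,\theta)-G(\theta)\|^2]<\infty$.
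\end{assumption}

The lower bounds hold in a benign special case, which we call the \emph{Gaussian model}:
$$\phi(x,\theta)=\Phi(\theta)+x^\top\theta,\qquad X\sim\mathcal N(0,I_d),\qquad G_n=\nabla\Phi(\theta_{n-1})+X_n .$$
The unknown $\Phi$ ranges over the set $\U$ of $\mathcal C^2$ functions with $\Phi(0)=0$ and $\mu I_d\preceq\nabla^2\Phi\preceq LI_d$ on $\R^d$, for some $0<\mu\leq L$ depending on $\Phi$. Both assumptions hold, and $\Delta=H^{-2}$. We work in this model except in Corollary~\ref{cor:median} and Theorem~\ref{thm:restart}.

With the norm $\|\nabla\Phi(0)\|+\sup_\theta\|\nabla^2\Phi(\theta)\|$, the set $\U$ is open in a Banach space, and $\theta^*$ and $\lambda_1$ are continuous functions on it. A property holds for \emph{generic} $\Phi$ if it holds outside a countable union of nowhere dense sets. By Baire's theorem it then holds on a dense set. The exceptional set has to depend on the estimator, since a constant estimator is exact for some objectives.

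In our first theorem, the update in \eqref{eq:sgd} is replaced by an arbitrary \emph{query rule}: $\theta_n$ is any measurable function of $G_1,\ldots,G_n$. This allows momentum, preconditioning and adaptive step-sizes. Define
$$\rho(\Phi)=\lim_{R\to\infty}\ \liminf_{n\to\infty}\ \frac1n\sum_{k=0}^{n-1}P_\Phi\big(\|\theta_k-\theta^*\|\leq R/\sqrt n\big)\in[0,1].$$

\begin{theorem}\label{thm:occupation}
Fix a query rule and an estimator, and let $Z_n=\sqrt n(\hth_n-\theta^*)$. For generic $\Phi\in\U$, the following statements hold.
\begin{itemize}
\item[(i)] If $\rho(\Phi)=0$, then $\|Z_n\|\to\infty$ in probability along a subsequence.
\item[(ii)] If $Z_n$ converges in distribution to $\mathcal N(b,\Sigma)$, then $\rho(\Phi)\,\Sigma\succeq\Delta$.
\end{itemize}
\end{theorem}

The objective in this statement does not vary with $n$. The key step is that the minimizer can be moved while the gradient is changed only very close to it. Let $P^n_\Phi$ be the law of $(G_1,\ldots,G_n)$. The chain rule for the Kullback--Leibler divergence gives
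\begin{equation}\label{eq:kl}
\KL(P_\Phi^n,P_\Psi^n)=\frac12\sum_{k=0}^{n-1}\E_\Phi\|\nabla\Phi(\theta_k)-\nabla\Psi(\theta_k)\|^2 .
\end{equation}

\begin{proposition}\label{prop:perturb}
Let $\Phi\in\U$. There are integers $n_j\uparrow\infty$ with the following property. For each $v\in\R^d$ there is a sequence $\Psi_j\to\Phi$ in $\U$ such that $\Psi_j$ is minimized at $\theta^*+v/\sqrt{n_j}$ for large $j$, and
$$\limsup_{j\to\infty}\KL(P^{n_j}_\Phi,P^{n_j}_{\Psi_j})\leq\tfrac12\rho(\Phi)\|Hv\|^2 .$$
\end{proposition}

\begin{proof}
The lower limit in the definition of $\rho$ is non-decreasing in $R$. We can therefore choose increasing integers $n=n_j\geq j^5$ such that
\begin{equation}\label{eq:nj}
\frac1n\sum_{k=0}^{n-1}P_\Phi\big(\|\theta_k-\theta^*\|\leq j^2/\sqrt n\big)\leq\rho(\Phi)+1/j .
\end{equation}
Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $j\geq2$ put $\chi_j(y)=\chi(\log\|y\|/\log j)$, with $\chi_j(0)=1$. Then $\chi_j=1$ on $B(0,j)$, $\chi_j=0$ outside $B(0,j^2)$, and
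$$\|y\|\,\|\nabla\chi_j(y)\|+\|y\|^2\|\nabla^2\chi_j(y)\|\leq C/\log j .$$
Let $u_j=\sqrt n\,\nabla\Phi(\theta^*+v/\sqrt n)$, which tends to $Hv$, and let $q_j(y)=\chi_j(y)\,u_j^\top y$. We have
\begin{equation}\label{eq:q}
\|\nabla q_j(y)\|\leq\|u_j\|(1+C/\log j)\one_{\|y\|\leq j^2},\qquad\|\nabla^2q_j(y)\|\leq C\|u_j\|/j .
\end{equation}
Define $\Psi_j(\theta)=\Phi(\theta)-n^{-1}q_j(\sqrt n(\theta-\theta^*))$, up to the constant that makes $\Psi_j(0)=0$. By \eqref{eq:q}, $\Psi_j\to\Phi$, and so $\Psi_j\in\U$ for large $j$. If $j>\|v\|$, then $\nabla q_j(v)=u_j$, so $\nabla\Psi_j$ vanishes at $\theta^*+v/\sqrt n$. The bound on the divergence follows from \eqref{eq:kl}, \eqref{eq:nj} and \eqref{eq:q}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:occupation}]
Let $\mathcal D$ be a countable set that is uniformly dense in the continuous, compactly supported functions on $\R^d$. We take it to contain, for each integer $M\geq1$, a function $h_M$ with $\one_{B(0,M)}\leq h_M\leq\one_{B(0,M+1)}$. For $h\in\mathcal D$ let
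$$r_n^h(\Psi)=\E_\Psi\big[h\big(\sqrt n(\hth_n-\theta^*(\Psi))\big)\big].$$
The density of $P^n_\Psi$ is pointwise continuous in $\Psi$. By Scheff\'e's lemma, $r_n^h$ is continuous on $\U$. By Lemma~\ref{lem:baire}, a generic $\Phi$ satisfies
\begin{equation}\label{eq:regular}
\liminf_n r_n^h(\Phi)\leq\liminf_j r_{n_j}^h(\Psi_j)\leq\limsup_j r_{n_j}^h(\Psi_j)\leq\limsup_n r_n^h(\Phi)
\end{equation}
for all $h\in\mathcal D$, all $n_j\to\infty$ and all $\Psi_j\to\Phi$. Fix such a $\Phi$. Below, $Z_n$ is always centered at $\theta^*(\Phi)$.

(i) Take $v_1,\ldots,v_m$ at mutual distances larger than $2M+2$, and let $\Psi_j^i$ be given by Proposition~\ref{prop:perturb} with $v=v_i$. The divergences tend to $0$, so Pinsker's inequality gives
$$\sum_{i=1}^m r_{n_j}^{h_M}(\Psi_j^i)=\E_\Phi\Big[\sum_{i=1}^m h_M(Z_{n_j}-v_i)\Big]+o(1)\leq1+o(1).$$
By \eqref{eq:regular}, $\liminf_nP_\Phi(\|Z_n\|\leq M)\leq1/m$. Since $m$ and $M$ are arbitrary, (i) follows.

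(ii) Fix $v$ and the corresponding $\Psi_j$. By \eqref{eq:regular}, the law of $Z_{n_j}$ under $\Psi_j$ converges to $\mathcal N(b+v,\Sigma)$. The divergence does not increase under measurable maps and is lower semicontinuous for weak convergence. Hence
$$\KL\big(\mathcal N(b,\Sigma),\mathcal N(b+v,\Sigma)\big)\leq\tfrac12\rho(\Phi)\|Hv\|^2,\qquad\forall v\in\R^d.$$
Thus $\Sigma$ is invertible and $\Sigma^{-1}\preceq\rho(\Phi)H^2$, which gives the claim.
\end{proof}

We now return to SGD and compute $\rho$. The proof of the next theorem is in the appendix.

\begin{theorem}\label{thm:monotone}
Let $(t_n)$ be positive and non-increasing, and let $\Phi\in\U$. The following are equivalent.
\begin{itemize}
\item[(a)] $\rho(\Phi)>0$.
\item[(b)] The last iterate $\theta_n$ is $\sqrt n$-consistent.
\item[(c)] $\sup_n nt_n<\infty$, and $\displaystyle\liminf_{m\to\infty}\ 2\lambda_1\sum_{k=m+1}^{Km}t_k>\log K$ for some integer $K\geq2$.
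\end{itemize}
When they hold, $\rho(\Phi)=1$.
\end{theorem}

For $t_n=\delta/n$, condition (c) reads $\delta>1/(2\lambda_1)$. This classical threshold for the last iterate therefore binds every estimator.

\begin{corollary}\label{cor:impossible}
Let $(t_n)$ be positive and non-increasing.
\begin{itemize}
\item[(i)] Fix an estimator. For generic $\Phi\in\U$, either the last iterate is $\sqrt n$-consistent, or $\sqrt n\|\hth_n-\theta^*\|\to\infty$ in probability along a subsequence. If $\sup_n nt_n=\infty$, the first alternative never occurs.
\item[(ii)] Let $\lambda\geq0$. There is an estimator that is $\sqrt n$-consistent for all $\Phi\in\U$ with $\lambda_1>\lambda$ if and only if the last iterate is one.
\item[(iii)] No estimator is $\sqrt n$-consistent for all $\Phi\in\U$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) combines Theorems~\ref{thm:occupation} and \ref{thm:monotone}. For (ii), suppose that (c) fails at some $\Phi$ with $\lambda_1(\Phi)>\lambda$. Then it fails on the non-empty open set $\{\Psi:\lambda<\lambda_1(\Psi)<\lambda_1(\Phi)\}$, and by (i) each estimator fails somewhere in this set. For (iii), use (ii) with $\lambda=0$. Indeed, if $A=\sup_n nt_n$ is infinite then (c) always fails, and otherwise it fails whenever $\lambda_1\leq1/(2A)$.
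\end{proof}

The same obstruction appears in the simplest problem of robust location estimation. Let $X$ have a positive continuous density $f$ on $[0,1]$, and let $\phi(x,\theta)=|x-\theta|$. Assumptions~\ref{as:Phi} and \ref{as:noise} hold, and the sample median is $\sqrt n$-consistent for every such $f$. We give this set of densities the uniform distance.

\begin{corollary}\label{cor:median}
Let $\theta_n=\theta_{n-1}-\delta n^{-\alpha}\,\mathrm{sign}(\theta_{n-1}-X_n)$, with $\delta>0$ and $1/2<\alpha<1$. Fix an estimator, for instance the Polyak--Ruppert average. For generic $f$, $\sqrt n|\hth_n-\theta^*|\to\infty$ in probability along a subsequence.
\end{corollary}

Next, we determine how much smoothness compensates for large steps. Fix $0<\mu<L$, $\Lambda>0$ and $\beta>1$, and let $\ell=\lceil\beta\rceil-1$. Let $\mathcal H_\beta$ be the set of $\Phi\in\U$ of class $\mathcal C^{\ell+1}$ such that $\mu I_d\preceq\nabla^2\Phi\preceq LI_d$, $\|\theta^*\|\leq1$ and
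$$\|D^\ell\nabla\Phi(x)-D^\ell\nabla\Phi(y)\|\leq\Lambda\|x-y\|^{\beta-\ell},\qquad\forall x,y\in\R^d .$$

\begin{theorem}\label{thm:rate}
Let $t_n=\delta n^{-\alpha}$ with $\delta>0$ and $0<\alpha<1$, and set
$$r_n=\begin{cases}n^{-1/2}&\text{if }\alpha\beta\geq1,\\[2pt] n^{-\frac{\beta(2+\alpha d)}{2(2\beta+d)}}&\text{if }\alpha\beta<1.\end{cases}$$
There is $c>0$ such that
$$\liminf_{n\to\infty}\ \inf_{\hth_n}\ \sup_{\Phi\in\mathcal H_\beta}P_\Phi\big(\|\hth_n-\theta^*\|\geq c\,r_n\big)\geq1/4 .$$
Conversely, there is an estimator such that
$$\lim_{M\to\infty}\ \limsup_{n\to\infty}\ \sup_{\Phi\in\mathcal H_\beta}P_\Phi\big(\|\hth_n-\theta^*\|\geq Mr_n\big)=0 .$$
\end{theorem}

When $\alpha\beta<1$, $r_n$ is polynomially larger than $n^{-1/2}$. Up to the boundary case, the condition $\alpha\beta>1$ of \cite{PJ} is therefore necessary for any use of the trajectory. The rate depends on the dimension, but the threshold does not. For example, with $\alpha=3/4$ the parametric rate requires a Hessian that is H\"older of order $1/3$.

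Our last result shows that Corollary~\ref{cor:impossible}(iii) is false for non-monotone step-sizes. For each $N\in\{1,2,4,8,\ldots\}$, set
\begin{equation}\label{eq:schedule}
t_n=\frac{\sqrt N}{(n-N+N^{3/4})^{3/2}},\qquad N\leq n<2N .
\end{equation}
The steps in the epoch $[N,2N)$ add up to order $N^{1/8}$, so the past is forgotten whatever the curvature. Yet most of them are of order $1/N$, which keeps the iterates as close to $\theta^*$ as Theorem~\ref{thm:occupation} requires. Let $\bar\theta_n=n^{-1}\sum_{k=1}^n\theta_{k-1}$, $\bar G_n=n^{-1}\sum_{k=1}^nG_k$, and
$$C_n=\sum_{k=1}^n(\theta_{k-1}-\bar\theta_n)(\theta_{k-1}-\bar\theta_n)^\top,\qquad\hat H_n=\sum_{k=1}^nG_k(\theta_{k-1}-\bar\theta_n)^\top C_n^{-1}.$$
Put $\tilde\theta_n=\bar\theta_n-\hat H_n^{-1}\bar G_n$, or $\tilde\theta_n=\bar\theta_n$ if one of the inverses does not exist. This is the root of the least-squares affine fit of the gradients. It can be updated online with $O(d^2)$ memory.

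\begin{theorem}\label{thm:restart}
Let Assumptions~\ref{as:Phi} and \ref{as:noise} hold, let $\Gamma$ be positive definite, and use the step-sizes \eqref{eq:schedule}. Let $Y^n$ interpolate linearly the values $Y^n_{k/n}=\frac{k}{\sqrt n}(\tilde\theta_k-\theta^*)$. Then $Y^n$ converges in distribution to $\Delta^{1/2}B$, where $B$ is a standard Brownian motion, for the topology of uniform convergence on compact subsets of $(0,\infty)$. In particular, $\tilde\theta_n$ is efficient.
\end{theorem}

\section{Conclusion}

Under the assumptions of \cite{FB} and with non-increasing deterministic step-sizes, the parametric rate requires both steps of order $1/n$ and a lower bound on the curvature, however the trajectory is used. Larger steps have to be paid for with smoothness, in the amount given by Theorem~\ref{thm:rate}. Restarts combined with regression avoid both requirements and attain the efficient limit.

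The upper bound in Theorem~\ref{thm:rate} uses Gaussian noise and the value of $\beta$, and Theorem~\ref{thm:restart} excludes a singular $\Gamma$. We have not examined whether these restrictions can be lifted.

\appendix

\section{Intermediate lemmas}

\begin{lemma}\label{lem:baire}
Let $f_1,f_2,\ldots$ be continuous real functions on a metric space. For generic $x$, all sequences $x_j\to x$ and $n_j\to\infty$ satisfy $\limsup_jf_{n_j}(x_j)\leq\limsup_nf_n(x)$ and $\liminf_jf_{n_j}(x_j)\geq\liminf_nf_n(x)$.
\end{lemma}

\begin{proof}
For rational $q$ and $N\geq1$, the set $F_{q,N}=\{y:f_n(y)\leq q\text{ for all }n\geq N\}$ is closed, so its boundary is nowhere dense. Let $x$ avoid all these boundaries. If $q>\limsup_nf_n(x)$, then $x$ lies in some $F_{q,N}$, and hence in its interior. Thus $f_{n_j}(x_j)\leq q$ for large $j$. The same argument applies to $-f_n$.
\end{proof}

The next lemma is a discrete form of the shift coupling of \cite{Wang}.

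\begin{lemma}\label{lem:shift}
Consider SGD in the Gaussian model. Let $v_0=0,v_1,\ldots,v_n$ be deterministic vectors with $v_n\neq0$, and let
$$J=\sum_{k=1}^n\E\Big\|\frac{v_k-v_{k-1}}{t_k}+\nabla\Phi(\theta_{k-1}+v_{k-1})-\nabla\Phi(\theta_{k-1})\Big\|^2 .$$
Then $P(\|\theta_n-\theta^*\|\leq\|v_n\|/3)\leq2J^{1/4}$.
\end{lemma}

\begin{proof}
The chains $(\theta_k+v_k)$ and $(\theta_k)$ start at the same point and have Gaussian transitions with covariance $t_k^2I_d$. By the chain rule, the divergence of the law of the first from that of the second is $J/2$. By Pinsker's inequality, $\theta_n+v_n$ and $\theta_n$ are within $\sqrt J/2$ in total variation. The balls $B_i=B(\theta^*+iv_n,\|v_n\|/3)$ are disjoint, and $P(\theta_n\in B_0)\leq P(\theta_n\in B_i)+i\sqrt J/2$. Averaging over $0\leq i<m$ gives $P(\theta_n\in B_0)\leq1/m+(m-1)\sqrt J/4$. Take $m=\lceil J^{-1/4}\rceil$.
\end{proof}

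\begin{lemma}\label{lem:density}
Consider SGD in the Gaussian model, with $\nabla^2\Phi\preceq LI_d$. Let $j<k$ and suppose that $t_i\leq1/(2L)$ for $j<i\leq k$. Put $S=\sum_{i=j+1}^kt_i^2$ and $T=\sum_{i=j+1}^kt_i$. Let $p(x,\cdot)$ be the density of $\theta_k$ given $\theta_j=x$.
\begin{itemize}
\item[(i)] $p(x,y)\leq(2\pi Se^{-4LT})^{-d/2}$.
\item[(ii)] Suppose that $s\in(0,1]$, that $s^2\leq t_i\leq4s^2$ for $j<i\leq k$, and that $s^{-2}\leq k-j\leq4s^{-2}$. Then $p(x,y)\geq c_Rs^{-d}$ for $x,y\in B(\theta^*,Rs)$, where $c_R>0$ depends only on $R$, $L$ and $d$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We use a standard symmetrization argument. Write $Z\prec w$ if $P(Z\in A)\leq\mathcal N(0,wI_d)(A^\circ)$ for every Borel set $A$ of finite volume, where $A^\circ$ is the centered ball of the same volume. Given $\theta_j$, we have $\theta_{j+1}\prec t_{j+1}^2$.

The map $\theta\mapsto\theta-t\nabla\Phi(\theta)$ is injective with Jacobian at least $(1-Lt)^d$. Taking preimages thus multiplies volumes by at most $(1-Lt)^{-d}$. Hence $Z\prec w$ implies $Z-t\nabla\Phi(Z)\prec(1-Lt)^2w$.

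Now let $Z\prec w$ have density $f$, and let $\xi\sim\mathcal N(0,t^2I_d)$ be independent of $Z$, with density $\gamma$. By Riesz's inequality \cite[Theorem 3.7]{LL}, the integral $\iint f(x)\gamma(y-x)\one_A(y)\,dx\,dy$ does not decrease when the three functions are replaced by their symmetric decreasing rearrangements. Denoting that of $f$ by $f^\circ$, we get $P(Z+\xi\in A)\leq\int f^\circ\,(\gamma*\one_{A^\circ})$. The function $\gamma*\one_{A^\circ}$ is radially non-increasing, so it is a mixture of indicators of centered balls. Each such ball has at most as much mass under $f^\circ$ as under $\mathcal N(0,wI_d)$. Hence $Z+\xi\prec w+t^2$.

By induction, $\theta_k\prec w$ with $w=\sum_{i=j+1}^kt_i^2\prod_{l=i+1}^k(1-Lt_l)^2\geq Se^{-4LT}$. This gives (i).

(ii) Let $\xi_i=(\theta_{i-1}-\theta_i)/t_i$ and $b_i=\nabla\Phi(\theta_{i-1})$. Compare SGD with the random walk from $x$ under which the $\xi_i$ are independent standard Gaussian vectors. The likelihood ratio is $e^U$, with $U=\sum_i(b_i^\top\xi_i-\|b_i\|^2/2)$. Let $\E_y$ denote expectation for the walk conditioned to end at $y$. Since $S\asymp s^2$, the density of its endpoint at $y$ is at least $cs^{-d}$. By Jensen's inequality,
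$$p(x,y)\geq cs^{-d}\,\E_y[e^U]\geq cs^{-d}e^{\E_yU}.$$
Put $S_i=\sum_{l=i}^kt_l^2$. Under $\E_y$, the vector $\theta_{i-1}$ is Gaussian with mean $y+(S_i/S)(x-y)$ and covariance at most $S_iI_d$. So $\E_y\|b_i\|^2\leq Cs^2$. Moreover, $\E_y[\xi_i|\theta_{i-1}]=t_i(\theta_{i-1}-y)/S_i$ has $L^2$ norm at most $C(s+(k-i+1)^{-1/2})$. By the Cauchy--Schwarz inequality, $|\E_yU|\leq C((k-j)s^2+s\sqrt{k-j})\leq C$.
\end{proof}

The last lemma is the localization used in the proof of \cite[Theorem 2]{FB}, with the sharp constant.

\begin{lemma}\label{lem:local}
Let Assumptions~\ref{as:Phi} and \ref{as:noise} hold, with $\sum t_n=\infty$ and $\sum t_n^2<\infty$. Then $\theta_n\to\theta^*$ almost surely. For all $\lambda\in(0,\lambda_1)$ and $\epsilon>0$, there are $k_0$ and decreasing events $A_k\in\F_k$, $k\geq k_0$, such that $P(\bigcap_kA_k)\geq1-\epsilon$ and the numbers $V_k=\E[\|\theta_k-\theta^*\|^2\one_{A_k}]$ are finite and satisfy
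$$V_k\leq(1-2\lambda t_k)V_{k-1}+\sigma^2t_k^2,\qquad 2\lambda t_k<1,\qquad\forall k>k_0 .$$
\end{lemma}

\begin{proof}
The convergence is \cite[Theorem 1]{FB}. Take $\lambda'\in(\lambda,\lambda_1)$ and $r>0$ such that $G(\theta)^\top(\theta-\theta^*)\geq\lambda'\|\theta-\theta^*\|^2$ on $B(\theta^*,r)$. Let $A_k$ be the event that $\theta_{k_0},\ldots,\theta_k$ all lie in this ball. Expanding the square gives $V_k\leq(1-2\lambda't_k+L^2t_k^2)V_{k-1}+\sigma^2t_k^2$. All claims follow for $k_0$ large enough.
\end{proof}

\section{Proofs}

In the Gaussian model, $\theta\mapsto\theta-t_k\nabla\Phi(\theta)$ fixes $\theta^*$ and is $(1-\mu t_k)$-Lipschitz when $t_k\leq1/L$. For such $k$,
\begin{equation}\label{eq:contract}
\E\big[\|\theta_k-\theta^*\|^2\,\big|\,\F_{k-1}\big]\leq(1-\mu t_k)\|\theta_{k-1}-\theta^*\|^2+dt_k^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:monotone}}

Let $A=\sup_nnt_n$.

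\emph{(c) implies (b).} Condition (c) gives $\sum t_n=\infty$ and $\sum t_n^2<\infty$. It remains true with some $\lambda<\lambda_1$ in place of $\lambda_1$. Lemma~\ref{lem:local} then provides $q<1$ and $m_0$ such that $KmV_{Km}\leq q\,mV_m+K\sigma^2A^2$ for $m\geq m_0$. So $mV_m$ is bounded along $m=m_0K^j$. Since $V_n\leq V_m+\sigma^2A^2/m$ for $m\leq n\leq Km$, the whole sequence $nV_n$ is bounded. As $\epsilon$ is arbitrary, (b) follows.

\emph{(b) implies $\rho(\Phi)=1$, and hence (a).} For $1\leq k<n$ with $k\geq\epsilon n$, we have $\sqrt n\|\theta_k-\theta^*\|\leq\epsilon^{-1/2}\sqrt k\|\theta_k-\theta^*\|$. Thus $\rho(\Phi)\geq1-\epsilon$ for every $\epsilon>0$.

\emph{(a) implies (c).} There are $R,\epsilon>0$ such that, for all large $n$,
\begin{equation}\label{eq:occ}
\frac1n\sum_{k=0}^{n-1}P(\|\theta_k-\theta^*\|\leq R/\sqrt n)\geq3\epsilon .
\end{equation}
Let $e$ be a unit eigenvector of $H$ for the eigenvalue $\lambda_1$.

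\emph{Step 1: $A$ is finite.} Otherwise $p=\lceil1/t_n\rceil$ is $o(n)$ along a subsequence. For $p\leq k<n$, apply Lemma~\ref{lem:shift} at time $k$ with $v_i=3Rn^{-1/2}(1-(k-i)/p)_+\,e$. Only $p$ terms of $J$ can be non-zero, and monotonicity gives $t_i\geq1/p$. Hence $J\leq9R^2(1+L)^2p/n$. The left side of \eqref{eq:occ} is then at most $p/n+C(p/n)^{1/4}$, a contradiction.

\emph{Step 2: the last iterate is close to $\theta^*$ with positive probability.} For large $n$, \eqref{eq:occ} provides $k\in[\epsilon n,n)$ with $P(\|\theta_k-\theta^*\|\leq R/\sqrt n)\geq\epsilon$. By \eqref{eq:contract}, $\E[\|\theta_n-\theta^*\|^2|\F_k]\leq\|\theta_k-\theta^*\|^2+dA^2/k$. With $R_1^2=2(R^2+dA^2/\epsilon)$, Markov's inequality yields
\begin{equation}\label{eq:close}
P(\|\theta_n-\theta^*\|\leq R_1/\sqrt n)\geq\epsilon/2\qquad\text{for all large }n.
\end{equation}
If $\sum t_n$ were finite, Lemma~\ref{lem:density}(i) with a fixed large $j$ would bound the density of $\theta_n$ uniformly in $n>j$, contradicting \eqref{eq:close}. So $\sum t_n=\infty$, and \eqref{eq:contract} gives $\theta_n\to\theta^*$ in $L^2$.

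\emph{Step 3: the linearized variance is of order $1/n$.} Fix an integer $K\geq2$. For large $m$, define
$$W_m=1/m,\qquad W_k=(1-\lambda_1t_k)^2W_{k-1}+t_k^2\quad(m<k\leq Km).$$
We claim that there is $M\geq1$, \emph{independent of $K$}, such that for all large $m$,
\begin{equation}\label{eq:W}
nW_n\leq M,\qquad m\leq n\leq Km .
\end{equation}
Fix such an $n$ and let $\pi_k=\prod_{i=k+1}^n(1-\lambda_1t_i)$, so that $W_n=\pi_m^2/m+\sum_{k=m+1}^nt_k^2\pi_k^2$. Let $\kappa=3R_1/(\sqrt n\,W_n)$. We apply Lemma~\ref{lem:shift} with $v_k=a_ke$, where
$$a_1=\cdots=a_m=\kappa\pi_m/m,\qquad a_k=(1-\lambda_1t_k)a_{k-1}+\kappa t_k^2\pi_k\quad(m<k\leq n).$$
Then $a_n=\kappa W_n=3R_1/\sqrt n$. Also $0\leq a_k\leq a_n/\pi_m\leq C_K/\sqrt m$, because $\sum_{k=m+1}^nt_k\leq A\log K$.

For $m\geq t_1^{-2}$, the first $m$ terms of $J$ add up to at most $(t_1^{-2}+L^2m)a_1^2\leq(1+L^2)\kappa^2\pi_m^2/m$. For $k>m$, the vector in the $k$-th term is
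$$\kappa t_k\pi_k\,e+a_{k-1}\int_0^1\big(\nabla^2\Phi(\theta_{k-1}+uv_{k-1})-H\big)e\,du .$$
The Hessian is bounded and continuous, and $\theta_k\to\theta^*$ in probability. So the integral tends to $0$ in $L^2$ as $m\to\infty$, uniformly in $k$ and $n$. Therefore
$$J\leq(2+L^2)\kappa^2W_n+o(1)=\frac{9(2+L^2)R_1^2}{nW_n}+o(1),$$
uniformly in $n$. On the other hand, \eqref{eq:close} and Lemma~\ref{lem:shift} give $J\geq(\epsilon/4)^4$. This proves \eqref{eq:W}.

\emph{Step 4: the strict inequality.} By \eqref{eq:W}, $W_k/W_{k-1}\geq1-2\lambda_1t_k+(k-1)t_k^2/M$, and the last two terms are $O(1/m)$. Taking logarithms and summing over $m<k\leq Km$ gives
$$\log(M/K)\geq\log(W_{Km}/W_m)\geq-2\lambda_1\sum_kt_k+\frac1M\sum_k(k-1)t_k^2-o(1).$$
Let $\tau_m=\sum_kt_k/\log K\leq A$. By the Cauchy--Schwarz inequality, $\sum_k(k-1)t_k^2\geq\tau_m^2\log K-o(1)$. Hence
$$2\lambda_1\tau_m\geq1+\frac{\tau_m^2}{M}-\frac{\log M}{\log K}-o(1).$$
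Choose $K$ so that $\log M/\log K<\min\{1/2,\,1/(16\lambda_1^2M)\}$. The display first gives $\tau_m\geq1/(4\lambda_1)$ for large $m$, and then $\liminf_m2\lambda_1\tau_m>1$. This is (c). \qed

\subsection{Proof of Corollary~\ref{cor:median}}

The densities form an open subset of a closed affine subspace of $\mathcal C^0([0,1])$, so Baire's theorem applies. With $F$ the distribution function, $\Phi'=2F-1$, $H=2f(\theta^*)$ and $\Gamma=1$. By the classical central limit theorem \cite[Theorem 2.2]{Fabian}, $n^{\alpha/2}(\theta_n-\theta^*)$ converges in distribution to $\mathcal N(0,\delta/(2H))$. Hence $P(|\theta_k-\theta^*|\leq R/\sqrt k)\to0$ for all $R$, and $\rho=0$ for every $f$.

Construct $\Psi_j$ as in Proposition~\ref{prop:perturb}. Since $n_j\geq j^5$, the function $\Psi_j'-\Phi'$ is supported in an interval that shrinks to $\theta^*\in(0,1)$. For large $j$, $f_j=\Psi_j''/2$ is therefore a positive continuous density. Its distribution function is $F_j=(1+\Psi_j')/2$, its median is $\theta^*+v/\sqrt{n_j}$, and $f_j\to f$ uniformly. The divergence between the two laws of a gradient evaluated at $\theta$ is zero outside that interval. Inside it, the divergence is at most
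$$\frac{(F(\theta)-F_j(\theta))^2}{F_j(\theta)(1-F_j(\theta))}\leq C\,(\Phi'(\theta)-\Psi_j'(\theta))^2 .$$
So the right side of \eqref{eq:kl} bounds the total divergence up to a constant, and it tends to $0$. Finally, the median and the law of $(G_1,\ldots,G_n)\in\{-1,1\}^n$ are continuous in $f$. The proof of Theorem~\ref{thm:occupation}(i) now applies unchanged. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Let $s=\sqrt{t_n}$ and $w_0=(s^d/n)^{1/(2\beta+d)}$. Then $r_n\asymp\max\{n^{-1/2},w_0^\beta\}$, $s\to0$ and $ns^2\to\infty$.

\paragraph{Lower bound.} Let $\lambda=(\mu+L)/2$, $\Phi_0(\theta)=\lambda\|\theta\|^2/2$, and let $e$ be a unit vector. Suppose that $\Phi_1\in\mathcal H_\beta$ has a minimizer of norm $r$ and that $\KL(P^n_{\Phi_0},P^n_{\Phi_1})\leq1/2$. The two laws are then within $1/2$ in total variation. So under one of them, any given estimator errs by at least $r/2$ with probability at least $1/4$.

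The choice $\Phi_1(\theta)=\Phi_0(\theta)-n^{-1/2}e^\top\theta$ gives $r=n^{-1/2}/\lambda$, by \eqref{eq:kl}.

For the other term, let $\psi$ be smooth, supported in $B(0,1)$ and equal to $e^\top y$ on $B(0,1/2)$. Put $\Phi_1(\theta)=\Phi_0(\theta)-\epsilon w_0^{\beta+1}\psi(\theta/w_0)$. For a small fixed $\epsilon$ and large $n$, $\Phi_1$ belongs to $\mathcal H_\beta$ and is minimized at $\epsilon w_0^\beta e/\lambda$. Under $\Phi_0$, $\theta_k$ is Gaussian with covariance $V_kI_d$, where $V_0=0$ and $V_k=(1-\lambda t_k)^2V_{k-1}+t_k^2$. Induction gives $V_k\geq\min\{t_1,1/(2\lambda)\}\,t_k$ for $k\geq1$. Hence $P(\|\theta_k\|\leq w_0)\leq C(w_0/s)^d$ for $1\leq k\leq n$, and
$$\KL(P^n_{\Phi_0},P^n_{\Phi_1})\leq C\epsilon^2w_0^{2\beta}\big(1+n(w_0/s)^d\big)\leq C\epsilon^2 .$$
This is at most $1/2$ if $\epsilon$ is small enough.

\paragraph{Upper bound.} All constants and all $O_P$, $o_P$ statements below are uniform over $\mathcal H_\beta$. Since $t_{k-1}/t_k-1=o(t_k)$, induction in \eqref{eq:contract} gives $\E\|\theta_k-\theta^*\|^2\leq Ct_k$. For $n/4\leq k\leq n$ we have $s^2\leq t_k\leq4s^2$. Put $w_*=\min\{s,w_0\}$. We construct a pilot estimate and refine it a bounded number of times.

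\emph{Step 1: the pilot.} We have $\|\nabla\Phi(\theta)-H(\theta-\theta^*)\|\leq C\|\theta-\theta^*\|^{\min(\beta,2)}$. For $\beta\leq2$ this is immediate. For $\beta>2$, the Taylor polynomial of $\nabla^2\Phi$ of degree $\ell-1$ at any point is bounded by $L+C\Lambda$ on the unit ball around that point. Its coefficients are therefore bounded, and so is $D^3\Phi$.

Let $a=\lceil n/4\rceil$, $b=\lceil n/2\rceil$ and $\zeta_1=\sum_{k=a+1}^bt_k\theta_{k-1}/\sum_{k=a+1}^bt_k$. The identity $\sum_{k=a+1}^bt_k\nabla\Phi(\theta_{k-1})=\theta_a-\theta_b-\sum_{k=a+1}^bt_kX_k$ gives
$$\E\|\zeta_1-\theta^*\|\leq C\Big(\frac{s+s^2\sqrt n}{ns^2}+s^{\min(\beta,2)}\Big)=o(s).$$

\emph{Step 2: one refinement.} Fix $\kappa>0$ and integers $n/2\leq m<m'\leq n$ with $m'-m\geq\kappa n$. Let $w\in[w_*,s]$ be deterministic, and let $\zeta$ be an $\F_m$-measurable estimate with $\|\zeta-\theta^*\|=o_P(w)$. Put $N=n(w/s)^d$, so that $N\geq\min\{n,w_0^{-2\beta}\}\to\infty$. We construct an $\F_{m'}$-measurable estimate $\zeta'$ such that
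\begin{equation}\label{eq:refine}
\|\zeta'-\theta^*\|=O_P(w^\beta+N^{-1/2}).
\end{equation}

Let $p=\lceil s^{-2}\rceil$, $m_i=m+2pi$ and $I_i=\{m_i+p,\ldots,m_i+2p-1\}$, for $0\leq i<\lfloor(m'-m)/(2p)\rfloor$. The number of blocks is of order $n/p$. Let $z(\theta)$ be the vector of monomials of degree at most $\ell$ in $(\theta-\zeta)/w$, multiplied by $\one_{B(\zeta,w)}(\theta)$. Regress $G_{k+1}$ on $z(\theta_k)$ by least squares, over $k\in\bigcup_iI_i$. Call $\hat G$ the fitted polynomial, and let $\zeta'$ be a measurable minimizer of $\|\hat G\|$ on $B(\zeta,w)$. The Gram matrix is $Q=\sum_iQ_i$, with $Q_i=\sum_{k\in I_i}z(\theta_k)z(\theta_k)^\top$. If it is singular, set $\zeta'=\zeta$.

Let $\nu_i$ count the $k\in I_i$ with $\theta_k\in B(\zeta,w)$. Apply Lemma~\ref{lem:density}(i) between $m_i$ and a time in $I_i$, and then between two times in $I_i$. This gives
$$\E\nu_i\leq Cp(w/s)^d,\qquad\E\nu_i^2\leq Cp(w/s)^d(1+D),\qquad D=\sum_{l=1}^p\min\Big\{1,\Big(\frac{w}{s^2\sqrt l}\Big)^d\Big\}.$$
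We check that $D=o(N)$ in each of three cases.
\begin{itemize}
\item If $w=s$, then $D\leq p=o(n)$ and $N=n$.
\item If $d=1$, then $D\leq Cw/s^3=CN/(ns^2)$.
\item If $d\geq2$ and $w<s$, then $w_0\leq w<s$ and $D\leq Cw^2s^{-4}\log n$. The ratio $w^2/N$ is non-increasing in $w$, so it is at most $w_0^{2+2\beta}\leq s^{2+2\beta}$. Thus $D/N\leq Cs^{2\beta-2}\log n\to0$.
\end{itemize}
Since $\|Q_i\|\leq C\nu_i$, orthogonality of martingale differences yields
$$\E\Big\|Q-\sum_i\E[Q_i|\F_{m_i}]\Big\|^2\leq CN(1+D)=o(N^2).$$

With probability tending to $1$, $\theta^*\in B(\zeta,w)\subseteq B(\theta^*,2s)$. On this event, Lemma~\ref{lem:density}(ii) and the linear independence of the monomials on the unit ball give, for $R\geq2$,
$$\E[Q_i|\F_{m_i}]\succeq c_R'\,p(w/s)^d\,\one_{\|\theta_{m_i}-\theta^*\|\leq Rs}\,I,\qquad c_R'>0 .$$
By Markov's inequality, at least half of these indicators equal $1$ with probability at least $1-C/R^2$. Hence $Q$ is invertible with probability tending to $1$, and $\|Q^{-1}\|=O_P(1/N)$.

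Let $\Pi$ be the Taylor polynomial of $\nabla\Phi$ of degree $\ell$ at $\zeta$, so that $\|\nabla\Phi-\Pi\|\leq Cw^\beta$ on $B(\zeta,w)$. The coefficients of $\hat G-\Pi$ are
$$Q^{-1}\sum_kz(\theta_k)\big(X_{k+1}+(\nabla\Phi-\Pi)(\theta_k)\big)^\top .$$
The part of the sum that involves the $X_{k+1}$ is a martingale with second moment at most $C\sum_i\E\nu_i\leq CN$. The other part has expected norm at most $CNw^\beta$. Thus $\sup_{B(\zeta,w)}\|\hat G-\nabla\Phi\|=O_P(w^\beta+N^{-1/2})$. When $\theta^*\in B(\zeta,w)$, we have $\|\hat G(\zeta')\|\leq\|\hat G(\theta^*)\|$, and so
$$\mu\|\zeta'-\theta^*\|\leq\|\nabla\Phi(\zeta')\|\leq2\sup_{B(\zeta,w)}\|\hat G-\nabla\Phi\| .$$
This proves \eqref{eq:refine}.

\emph{Step 3: iteration.} If $w_0\geq s$, then $s^\beta\leq n^{-1/2}$. One refinement of $\zeta_1$ with $w=s$ then has error $O_P(n^{-1/2})$.

If $w_0<s$, let $w_1=s$ and $w_{j+1}=\max\{w_j^{(1+\beta)/2},w_0\}$. Since $s$ and $w_0$ are constant multiples of negative powers of $n$, there is a fixed $j_0$ with $w_{j_0}=w_0$ for all large $n$. Split $[n/2,n]$ into $j_0$ intervals of comparable lengths. On the $j$-th interval, refine $\zeta_j$ into $\zeta_{j+1}$ with $w=w_j$. For $w\geq w_0$ we have $N^{-1/2}\leq w_0^\beta\leq w^\beta$. So \eqref{eq:refine} gives $\|\zeta_{j+1}-\theta^*\|=O_P(w_j^\beta)=o_P(w_{j+1})$, which is what the next refinement requires. The final error is $O_P(w_0^\beta)$. \qed

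\subsection{Proof of Theorem~\ref{thm:restart}}

Let $x_k=\theta_k-\theta^*$ and $T_n=\sum_{k\leq n}t_k$. Summing \eqref{eq:schedule} over epochs gives
\begin{equation}\label{eq:sums}
t_n\leq Cn^{-5/8},\qquad T_n\asymp n^{1/8},\qquad\sum_{k\leq n}\sqrt{t_k}\leq C\sqrt n .
\end{equation}
At the start of an epoch, $t_{N-1}/t_N\leq CN^{-3/8}$. For $N<k<2N$,
\begin{equation}\label{eq:ratio}
0\leq\frac{t_{k-1}}{t_k}-1\leq\frac{C}{k-N+N^{3/4}}=Ct_k^{2/3}N^{-1/3}.
\end{equation}
In particular, $\sum_{k=2}^n|t_{k-1}/t_k-1|=O(\log^2n)$.

\emph{Step 1: the size of the iterates.} Apply Lemma~\ref{lem:local} with $\lambda=\lambda_1/2$, and let $U_k=V_k/t_k$. By Young's inequality, the right side of \eqref{eq:ratio} is at most $\lambda t_k+C_1/N$. For large $N$ and $N<k<2N$, it follows that
$$U_k\leq(1+C_1/N)(1-\lambda t_k)U_{k-1}+\sigma^2t_k .$$
So $\max\{U_k,\sigma^2/\lambda\}$ grows by a factor of at most $e^{C_1}$ within an epoch. At the start of an epoch, $U_N\leq CN^{-3/8}U_{N-1}+\sigma^2t_N$. Hence $(U_k)$ is bounded, that is,
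\begin{equation}\label{eq:Vk}
\E[\|x_k\|^2\one_{A_k}]\leq Ct_k .
\end{equation}

Write $G_k=Hx_{k-1}+\varepsilon_k+R_k$, where $\varepsilon_k=G_k-G(\theta_{k-1})$. Since $\theta_k\to\theta^*$, we have $R_k=o(\|x_{k-1}\|)$ almost surely. Multiplying each $x_k$, $k\geq k_0$, by $\one_{A_k}$ changes nothing on an event of probability $1-\epsilon$, and $\epsilon$ is arbitrary. So \eqref{eq:sums}, \eqref{eq:Vk} and Doob's inequality give
\begin{gather}
\sum_{k\leq n}\|x_{k-1}\|=O_P(\sqrt n),\qquad\sum_{k\leq n}\|R_k\|=o_P(\sqrt n),\label{eq:first}\\
\sum_{k\leq n}\|R_k\|\,\|x_{k-1}\|=o_P(T_n),\qquad\max_{j\leq n}\Big\|\sum_{k\leq j}\varepsilon_kx_{k-1}^\top\Big\|=O_P(\sqrt{T_n}).\label{eq:second}
\end{gather}

Let $\xi_k=g(X_k,\theta^*)$. As observed in \cite{FB}, the convex function $\phi(X,\cdot)$ is almost surely differentiable at $\theta^*$, because its expectation is. So $g(X,\theta)\to g(X,\theta^*)$ almost surely as $\theta\to\theta^*$. By Assumption~\ref{as:noise}, the function $\theta\mapsto\E\|g(X,\theta)-G(\theta)-g(X,\theta^*)\|^2$ is bounded and tends to $0$ at $\theta^*$. Hence $\E\|\varepsilon_k-\xi_k\|^2\to0$, and Doob's inequality gives
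\begin{equation}\label{eq:noise}
\max_{j\leq n}\Big\|\sum_{k\leq j}(\varepsilon_k-\xi_k)\Big\|=o_P(\sqrt n).
\end{equation}

\emph{Step 2: the Gram matrix.} Let $S_n=\sum_{k\leq n}x_{k-1}x_{k-1}^\top$. We sum over $k\leq n$ the identity
$$t_k^{-1}(x_kx_k^\top-x_{k-1}x_{k-1}^\top)=-G_kx_{k-1}^\top-x_{k-1}G_k^\top+t_kG_kG_k^\top .$$
By summation by parts and \eqref{eq:Vk}, the left sides add up to $O_P(1+\sum_{k=2}^n|t_{k-1}/t_k-1|)=o_P(T_n)$. By \eqref{eq:second}, $\sum_{k\leq n}G_kx_{k-1}^\top=HS_n+o_P(T_n)$. Since $\max_kt_k/T_n\to0$, the weighted law of large numbers gives $\sum_{k\leq n}t_k\xi_k\xi_k^\top=T_n\Gamma+o_P(T_n)$. The same holds with $G_k$ in place of $\xi_k$, because $\sum_{k\leq n}t_k\|G_k-\xi_k\|^2=o_P(T_n)$. Altogether, $HS_n+S_nH=T_n\Gamma+o_P(T_n)$. Solving this Lyapunov equation, we get
\begin{equation}\label{eq:gram}
S_n/T_n\longrightarrow\int_0^\infty e^{-uH}\Gamma e^{-uH}\,du\quad\text{in probability},
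\end{equation}
and the limit is positive definite.

\emph{Step 3: the limit.} Fix $0<a<b$. The following bounds are uniform in $an\leq j\leq bn$. By \eqref{eq:first}, $\bar x_j=\bar\theta_j-\theta^*$ is $O_P(n^{-1/2})$. Hence $C_j=S_j-j\bar x_j\bar x_j^\top\succeq S_{\lfloor an\rfloor}-O_P(1)I_d$. By \eqref{eq:sums} and \eqref{eq:gram}, $\|C_j^{-1}\|=O_P(1/T_n)$. Using \eqref{eq:first}--\eqref{eq:noise},
$$\hat H_j-H=\sum_{k\leq j}(\varepsilon_k+R_k)(x_{k-1}-\bar x_j)^\top C_j^{-1}=o_P(1).$$
It follows that
\begin{align*}
\frac j{\sqrt n}(\tilde\theta_j-\theta^*)&=(I_d-\hat H_j^{-1}H)\frac{j\bar x_j}{\sqrt n}-\hat H_j^{-1}\frac1{\sqrt n}\sum_{k\leq j}(\varepsilon_k+R_k)\\
&=-H^{-1}\frac1{\sqrt n}\sum_{k\leq j}\xi_k+o_P(1).
\end{align*}
The vectors $-H^{-1}\xi_k$ are i.i.d.\ and centered, with covariance $\Delta$. Donsker's theorem completes the proof. \qed

\end{document}
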